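\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\val}{\mathrm{val}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Mode-Target Games with Hidden Modes]{Mode-Target Games with Hidden Modes:\\ Exact optimal synthesis for fault-tolerant control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mode-target specification asks a controller to meet the objective of a mode whenever the plant eventually stays in that mode. We solve the synthesis problem when the mode is hidden. The plant has finitely many states, which are observed, and finitely many modes. At every step an adversary secretly picks a mode, with no constraint from its previous choice, and a transition distribution from a convex set attached to that mode. For $\omega$-regular objectives we prove that a deterministic optimal controller exists, and we characterize the optimal probability by finite games of perfect information. For semialgebraic sets this probability is algebraic and computable. Comparing it with a threshold is PSPACE-complete when the objectives are Boolean combinations of recurrence conditions. When each mode is a single Markov decision process with a Streett objective, almost-sure winning is decidable in polynomial time, and computing the optimal probability is polynomial-time equivalent to solving simple stochastic games.
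\end{abstract}

\maketitle

\section{Introduction}
A controller that is correct by design comes with a proof, and that proof depends on what the controller can measure. Balkan, Vardi and Tabuada \cite{BVT} observed that many control requirements have the form
\begin{equation}\label{eq:spec}
\varphi=\bigwedge_{j}\left(\Diamond\square M_j\implies\psi_j\right),
\end{equation}
where $M_j$ says that mode $j$ is active and $\psi_j$ says that the plant settles in one of the targets of that mode. They solved the resulting \emph{mode-target games} in polynomial time, with a controller that reads the mode off the state. Often, however, the mode is what cannot be read. A fault or a change of load shows only in the statistics of the measurements, and disturbances can mask it. The controller must then identify the mode while steering the plant, and an action that helps the first task may ruin the second.

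Hidden information usually puts exact synthesis out of reach. In partially observable Markov decision processes (POMDPs), it is undecidable whether $\Diamond\square T$ can be enforced with probability one \cite{BGB}, and the optimal probability of reaching $T$ cannot be approximated \cite{MHC}. The closest earlier work concerns \emph{multi-environment} Markov decision processes (MDPs) \cite{RS}. There the hidden mode never changes, each mode is a single MDP, and all modes share one objective. Almost-sure and limit-sure winning are PSPACE-complete in that model \cite{VJJ,SVJ,CDRS}. The optimal probability can be approximated \cite{CDRS,BR}, but this is NP-hard even with two modes \cite{RS}. Approximation is also possible for reachability in posterior-deterministic POMDPs \cite{FGKPV}. None of these algorithms computes the optimal probability exactly. Other related work treats polytopic uncertainty without hidden modes \cite{ACG}, detection of a fixed model \cite{Duan}, and safety for hybrid systems with hidden modes \cite{VDV}.

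We show that the mode-target form of the requirement, in which the mode may change and only the final mode creates an obligation, makes an exact solution possible. We assume throughout that the state space is finite, that the state is observed, and that the previous mode does not restrict the next one. We prove the following.
\begin{itemize}
\item For finitely many modes with arbitrary convex uncertainty sets, the optimal probability is characterized by finite games of perfect information without chance. It is attained by a deterministic controller, namely a finite automaton driven by finitely many statistical tests (Theorem~\ref{thm:main}). The main tool is an exact criterion for when an adversary can keep several modes statistically plausible forever.
\item For semialgebraic uncertainty sets, such as intervals, polytopes and ellipsoids, the optimal probability is algebraic and computable. The threshold problem is PSPACE-complete when each $\psi_j$ is a Boolean combination of recurrence conditions (Theorem~\ref{thm:pspace}).
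\item When each mode is a single MDP, the optimal probability is computable even for a semialgebraic continuum of modes (Theorem~\ref{thm:param}). With finitely many such modes and Streett objectives, almost-sure winning is decidable in polynomial time, and computing the optimal probability is polynomial-time equivalent to solving simple stochastic games (Theorem~\ref{thm:ssg}).
\end{itemize}
Our proofs rely on the freedom to switch modes. They do not give the value of a multi-environment MDP, where switching is forbidden.

Several ingredients are classical. The criterion is in the tradition of Kakutani's dichotomy \cite{Kak} and of minimax tests between convex sets \cite{LeCam,BHLP}. Our tests are betting strategies in the sense of \cite{SV}, and driving a switching logic by monitoring signals is the idea of supervisory control \cite{Morse}. On the side of games we use the recursion of McNaughton and Zielonka \cite{McN,Zie} and the analysis by value classes of \cite{CJH}.

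Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines hidden-mode games. Section~\ref{sec:solve} solves them, Section~\ref{sec:free} treats the case without disturbances, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Objectives}
Let $V$ and $A$ be finite sets of states and actions. A \emph{transition} is a triple $(v,a,w)\in V\times A\times V$. The \emph{limit set} of a play $v_0a_0v_1a_1\ldots$ is the set of transitions that occur in it infinitely often.

For a set $X$ of transitions, the recurrence condition $\square\Diamond X$ holds if the limit set meets $X$. Its dual $\Diamond\square X$ holds if the limit set is contained in $X$. A set of states stands for the transitions leaving it. A \emph{limit objective} $\psi$ is a Boolean combination of such conditions. We write $F\models\psi$ if it holds for the limit set $F$.

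A \emph{Streett objective} is a conjunction of implications $\square\Diamond X\Rightarrow\square\Diamond Y$. A \emph{target objective} is a disjunction $\bigvee_\ell\Diamond\square T_\ell$ with $T_\ell\subseteq V$. Parity objectives are Streett objectives. So is a target objective with pairwise disjoint targets, since it says that all but finitely many transitions have both ends in a common target.

For a set $F$ of transitions put $F(v,a)=\{w:(v,a,w)\in F\}$. If this set is nonempty, we call $(v,a)$ a \emph{pair} of $F$, and the transitions of $F$ that begin with $(v,a)$ form a \emph{bundle}. We write $V(F)$ for the set of states that occur in pairs of $F$. A nonempty $F$ is a \emph{subgame} if $F(v,a)\subseteq V(F)$ for all $(v,a)$.

\subsection{Games and Other Tools}
A \emph{Muller game} is a turn-based game of perfect information on a finite graph, in which the winner depends on the set of vertices visited infinitely often. We use two known facts.

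\smallskip\noindent\textbf{(F1)} From every vertex of a Muller game, one player has a deterministic finite-memory winning strategy. The winner can be found in polynomial space, given an oracle for the winning condition \cite{McN,Zie}.

\smallskip\noindent\textbf{(F2)} The first-order theory of the reals has effective quantifier elimination. Its sentences with a bounded number of quantifier blocks are decidable in polynomial space \cite{Ren}.

\smallskip For a distribution $p$ on $V$ and $x\in\mathbb{R}^V$ we write $p\cdot x=\sum_w p(w)x(w)$. Relative entropy is $\KL(r\|p)=\sum_w r(w)\ln(r(w)/p(w))$. We use its chain rule and Pinsker's inequality. We also use L\'evy's conditional Borel--Cantelli lemma, and Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $c$ with probability at most $1/c$.

\section{Hidden-Mode Games}\label{sec:model}
\subsection{Motivation}
One of the examples in \cite{BVT} is an engine controller whose target for the air-fuel ratio depends on whether the engine is in a fault mode. Suppose that the fault is not signalled and only shifts the distribution of a sensor reading.

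The smallest model of this situation has two modes and two actions. At every step a coin is tossed, and in mode $j\in\{1,2\}$ it shows heads with probability $j/3$. The state records the last toss and the last action. The target of mode $j$ is that the last action was $j$.

No controller satisfies \eqref{eq:spec} on all plays, since every sequence of tosses is possible in both modes. No finite-state controller satisfies it with probability one. Indeed, under the two constant modes it induces finite Markov chains with the same graph, and a bottom component of this graph cannot lie in both targets. Yet probability one is achievable, by Theorem~\ref{thm:ssg} below. Thus the answer depends on the numerical probabilities, and controllers need unbounded memory. In addition, a model of a physical plant usually gives only a \emph{set} of possible distributions in each mode, and the sets of different modes may overlap or touch.

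\subsection{Hidden-Mode Games and Their Value}
\begin{definition}[Hidden-Mode Game]
A \emph{hidden-mode game} consists of finite sets $V$ and $A$, a set $\Theta$ of modes, and for each mode $j$:
\begin{itemize}
\item a convex set $U_j(v,a)$ of distributions on $V$ for every $(v,a)\in V\times A$;
\item a limit objective $\psi_j$.
\end{itemize}
Mode $j$ is \emph{available} at $(v,a)$ if $U_j(v,a)\neq\varnothing$. Some mode must be available at every $(v,a)$.
\end{definition}

The set $\Theta$ is finite unless we say otherwise. At state $v$, player $0$ (the controller) chooses an action $a$. Player $1$ then chooses an available mode $j$ and a distribution $p\in U_j(v,a)$, and the next state is drawn from $p$. The proposition $M_j$ holds at the steps where mode $j$ is chosen. The winning condition of player $0$ is \eqref{eq:spec}.

A controller $\sigma$ maps the \emph{visible history}, that is, the past states and actions, to a distribution on $A$. By Kuhn's theorem we may also let it remember private random draws. A strategy $\tau$ of player $1$ sees the visible history, the past modes and the current action. It draws the mode from a finitely supported distribution and then selects $p$. The \emph{value} of a state is the best probability that a controller can guarantee:
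\[
\val(v)=\sup_\sigma\inf_\tau\Prob^{\sigma,\tau}_v(\varphi).
\]
We write $E$ for the set of transitions $(v,a,w)$ such that $p(w)>0$ for some $j$ and some $p\in U_j(v,a)$.

The games of \cite{BVT} correspond to the case in which each state has one available mode, each nonempty $U_j(v,a)$ consists of all distributions on a set of successors, and the $\psi_j$ are target objectives.

Arbitrary $\omega$-regular properties $\psi_j$ of the visible play reduce to limit objectives, by taking the product of the plant with deterministic Muller automata. The product is again a hidden-mode game. Our structural and computability results therefore cover all such properties, including those expressed in linear temporal logic. The complexity bounds refer to limit objectives.

\section{Solving Hidden-Mode Games}\label{sec:solve}
\subsection{Telling Modes Apart}
Suppose that the pair $(v,a)$ is played infinitely often, and let $S$ be the set of states that follow it infinitely often. We ask whether all modes of a set $K$ can remain plausible on such a play.

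\begin{definition}[Ambiguity]\label{def:amb}
Let $K$ be a set of $k\geq1$ modes. For $g:V\to[0,\infty)$ put
\[
\rho(g)=\sup\Bigl\{\sum_{w\in V}g(w)\prod_{j\in K}p_j(w)^{1/k}\;:\;p_j\in U_j(v,a)\text{ for all }j\in K\Bigr\},
\]
with $\rho(g)=0$ if some mode of $K$ is unavailable. A nonempty set $S\subseteq V$ is \emph{$K$-ambiguous at $(v,a)$} if
\[
\rho\bigl(\one_S+\eps\one_{\{u\}}\bigr)>1\qquad\text{for all }u\in S\text{ and all }\eps>0 .
\]
\end{definition}

The support of a distribution common to all modes of $K$ is $K$-ambiguous. The converse fails, even for segments. Take three outcomes and
\[
U_1=\{(\tfrac12,\tfrac12-t,t):0\leq t\leq\tfrac12\},\qquad
U_2=\{(\tfrac12-t,\tfrac12,t):0\leq t\leq\tfrac12\}.
\]
The only common distribution never produces the third outcome. Nevertheless the set of all three outcomes is $\{1,2\}$-ambiguous, because $\sqrt{1-2t}+(1+\eps)t>1$ for small $t>0$. By using $t=1/(n+2)$ at the $n$th trial, player $1$ produces the third outcome infinitely often, while the two modes induce equivalent measures. It is therefore not enough to intersect the uncertainty sets.

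The next two lemmas show that Definition~\ref{def:amb} is the exact criterion. The first says that a failure of ambiguity can be detected.

\begin{lemma}\label{lem:alarm}
There is a deterministic rule that outputs after each step, as a function of the visible history, a set of modes (the \emph{alarms}) with the following properties.
\begin{enumerate}
\item[(a)] Under all strategies, almost surely, if the mode is eventually always $j$, then $j$ is alarmed only finitely often.
\item[(b)] Let $F$ be the limit set of any play, and let $K$ be the set of modes alarmed only finitely often on it. If $K\neq\varnothing$, then $F(v,a)$ is $K$-ambiguous at every pair $(v,a)$ of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

The second says that an ambiguous set can be produced while revealing arbitrarily little information in total.

\begin{lemma}\label{lem:seq}
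Let $S$ be $K$-ambiguous at $(v,a)$ and let $\delta>0$. For $n\geq1$ there are distributions $r_n$ supported in $S$, and $p_{j,n}\in U_j(v,a)$ for $j\in K$, such that
\[
\sum_n r_n(u)=\infty\quad\text{for all }u\in S,
\qquad
\sum_n\max_{j\in K}\KL(r_n\|p_{j,n})\leq\delta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

\subsection{Characterization of the Value}
We now remove both chance and hidden information, by giving player $1$ control of the alarms. Let $F$ be a set of transitions and $K$ a set of modes. We call $(F,K)$ \emph{consistent} if $K\neq\varnothing$ and $F(v,a)$ is $K$-ambiguous at every pair of $F$. We call it \emph{bad} if it is consistent and $F\not\models\psi_j$ for some $j\in K$.

\begin{definition}[Alarm Game]
In the \emph{alarm game} $H$, at state $v$, player $0$ chooses an action $a$. Player $1$ then openly chooses a successor in $E(v,a)$ and a set of alarms. Let $F$ be the limit set of the play and $K$ the set of modes alarmed only finitely often. Player $1$ wins if and only if $(F,K)$ is bad.
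\end{definition}

This is a Muller game. Its graph has polynomial size if each set of alarms is chosen by $|\Theta|$ successive binary choices.

For $x\in[0,1]^V$, an action $a$ is \emph{$x$-safe} at $v$ if $p\cdot x\geq x(v)$ for all $j$ and all $p\in U_j(v,a)$. Let $H_x$ be the alarm game with two changes: player $0$ may use only $x$-safe actions, and it wins at once on any transition $(v,a,w)$ with $x(w)\neq x(v)$. We call $x$ \emph{sustainable} if every state has an $x$-safe action and player $0$ wins $H_x$ from every state with $x(v)>0$.

\begin{theorem}\label{thm:main}
In every hidden-mode game with finitely many modes:
\begin{enumerate}
\item[(a)] $\val$ is the greatest sustainable vector;
\item[(b)] one deterministic controller guarantees $\val(v)$ from every state $v$, and it is a finite automaton that reads the transitions and the alarms of Lemma~\ref{lem:alarm};
\item[(c)] $\val(v)=1$ if and only if player $0$ wins $H$ from $v$.
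\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

A sustainable vector can be guaranteed by feeding the alarms to a winning strategy for $H_x$. The harder part is that no controller does better, whatever statistics it uses. For this we turn a winning strategy of player $1$ in $H_x$ into a random process that keeps a varying set of modes plausible. By Lemma~\ref{lem:seq}, the law of the visible play hardly depends on which of these modes is the true one. Player $1$ can therefore watch the controller until the outcome is almost decided, and then move unnoticed to a mode whose objective will fail.

In particular, randomization does not help the controller, and value one implies almost-sure winning. Both statements are false for multi-environment MDPs \cite{RS,CDRS}.

\subsection{Computation of the Value}
Semialgebraic sets are given by existential formulas over the reals, with rational coefficients and with degrees written in unary.

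\begin{theorem}\label{thm:pspace}
For hidden-mode games with finitely many modes and semialgebraic sets $U_j(v,a)$, the values are algebraic and computable. They are rational if the sets are rational polytopes. Deciding whether $\val(v)\geq\lambda$ for a rational $\lambda$ is PSPACE-complete. It is PSPACE-hard already for $\lambda=1$, polytopes and target objectives.
\end{theorem}
\begin{proof}
The \emph{type} of $x\in[0,1]^V$ records which coordinates vanish, which are equal, and which actions are $x$-safe at each state. It determines $H_x$, and hence whether $x$ is sustainable. Membership in $E$ and ambiguity are expressed by sentences of polynomial size with at most two quantifier blocks. By (F1) and (F2), sustainability of a type is decidable in polynomial space.

By Theorem~\ref{thm:main}, $\val(v)\geq\lambda$ if and only if some sustainable type contains a vector with $x(v)\geq\lambda$. For a given type this is an $\exists\forall$ sentence of polynomial size, and the types can be enumerated in polynomial space. This proves the upper bound.

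The sustainable vectors form a computable semialgebraic set defined over $\mathbb{Q}$. Its greatest element is therefore algebraic and computable. For rational polytopes, safety can be checked at the vertices. The set is then a Boolean combination of rational half-spaces, so its greatest element is rational.

For hardness, consider a turn-based game with a set $C$ of vertices and a list $L_1,\dots,L_m$ of subsets of $C$. Player $1$ wins if the set of vertices of $C$ visited infinitely often is in the list. Deciding the winner of such \emph{win-set games} is PSPACE-complete \cite{HD}.

Build a hidden-mode game on the same graph. Mode $j\geq1$ is available at the vertices outside $C\setminus L_j$, and $\psi_j=\bigvee_{c\in L_j}\Diamond\square(V\setminus\{c\})$. Mode $0$ is available everywhere, and $\psi_0=\Diamond\square V$. In every available mode, the action selects the successor at a vertex of player $0$, and all distributions on the successors are allowed at a vertex of player $1$.

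If player $0$ wins the win-set game, the same strategy satisfies \eqref{eq:spec} on every play. Otherwise player $1$ follows its winning strategy in $H$, and at each step alarms the unavailable modes. The vertices of $C$ visited infinitely often then form some $L_j$, so $j\in K$ and $F\not\models\psi_j$. The uniform distribution on each nonempty $F(v,a)$ is common to all modes of $K$. Hence $(F,K)$ is bad, and $\val(v)<1$ by Theorem~\ref{thm:main}(c).
\end{proof}

\section{Solving Hidden-Mode Games without Disturbances}\label{sec:free}
A hidden-mode game is \emph{disturbance-free} if every $U_\theta(v,a)$ is a singleton $\{P_\theta(v,a)\}$. Each mode $\theta$ is then an MDP with kernel $P_\theta$, and player $1$ controls only the switching.

\subsection{Unknown Real Parameters}
Here we allow a \emph{semialgebraic family} of modes. This means that $\Theta$ is the disjoint union of finitely many semialgebraic sets of kernels, each with its own limit objective. Condition \eqref{eq:spec} says that if the unknown kernel eventually stops changing, then the objective attached to it holds.

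A \emph{$\theta$-transition} is a triple $(v,a,w)$ with $w\in\supp P_\theta(v,a)$. A \emph{$\theta$-component} is a nonempty set $C$ of transitions that forms a strongly connected graph and satisfies $C(v,a)=\supp P_\theta(v,a)$ at each of its pairs. It is \emph{self-confirming} if $C\models\psi_{\theta'}$ for every mode $\theta'$, including $\theta$, whose kernel agrees with $P_\theta$ at all pairs of $C$. The name is borrowed from \cite{FL}. The underlying difficulty, that a closed loop reveals only the part of the model it exercises, goes back at least to \cite{BV}.

Consider the following condition on $x\in[0,1]^V$.

\smallskip\noindent\textbf{(C)} Every state has an $x$-safe action. Moreover, for every mode $\theta$ and every $v$ with $x(v)>0$, some path of $\theta$-transitions with $x$-safe actions leads from $v$ either to a state $w$ with $x(w)\neq x(v)$, or to a self-confirming $\theta$-component all of whose actions are $x$-safe.

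\begin{theorem}\label{thm:param}
In a disturbance-free game with a semialgebraic family of modes, $\val$ is the greatest vector satisfying \textup{(C)}, and a randomized controller attains it. The values are algebraic and computable, and whether $\val(v)\geq\lambda$ for a rational $\lambda$ is decidable in polynomial space.
\end{theorem}
\begin{proof}See Appendix~\ref{app:param}.\end{proof}

\subsection{Reduction to Simple Stochastic Games}
For $Z\subseteq V$, call a pair $(v,a)$ \emph{internal} if $v\in Z$ and $E(v,a)\subseteq Z$. Let $R_j(Z)$ be the set of states of $Z$ from which a path of $j$-transitions leads to a self-confirming $j$-component, with both the path and the component using only internal pairs. The map $R_j$ is monotone.

A \emph{simple stochastic game} is a turn-based reachability game of perfect information with fair coin tosses \cite{Con}.

\begin{theorem}\label{thm:ssg}
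Consider disturbance-free games with finitely many modes, rational kernels and Streett objectives, where the number of modes is part of the input.
\begin{enumerate}
\item[(a)] The states from which \eqref{eq:spec} can be enforced with probability one form the greatest fixed point
\begin{equation}\label{eq:fix}
\nu Z\,\bigcap_{j\in\Theta}R_j(Z),
\end{equation}
which is computable in polynomial time.
\item[(b)] Computing $\val$ is polynomial-time Turing equivalent to computing the values of simple stochastic games. The threshold problem is in $\mathrm{NP}\cap\mathrm{coNP}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ssg}.\end{proof}

The theorem covers the mode-target formulas in which each mode has a single target or pairwise disjoint targets. Expression \eqref{eq:fix} has the same outer shape as the decomposition for visible modes in \cite{BVT}, and as the one for multi-environment MDPs in revealed form in \cite{CDRS}. The modes can still be treated one at a time, provided that the set in which each mode settles is self-confirming.

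\section{Conclusions}\label{sec:concl}
For finite plants with observed states and free switching, mode-target synthesis remains exactly solvable when the mode is hidden. With finitely many modes, an optimal controller separates into statistical tests, which depend only on the uncertainty sets, and a finite automaton obtained from a game of perfect information. For finitely many modes without disturbances and with Streett objectives, the problem is exactly as hard as solving simple stochastic games. We have not addressed constraints on switching, such as dwell times, or the time that the controller takes to settle.

\appendix

\section{Proofs of Lemmas~\ref{lem:alarm} and~\ref{lem:seq}}\label{app:stat}
Fix $(v,a)$ and $K$ with $|K|=k$, and abbreviate $U_j=U_j(v,a)$. For a family $f=(f_j)_{j\in K}$ of nonnegative functions on $V$, write $G_f(w)=\prod_j f_j(w)^{1/k}$.

\begin{lemma}\label{lem:bet}
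If $\rho(g)\leq1$ and $\eta>0$, there are functions $b_j:V\to[0,\infty)$ such that $p\cdot b_j\leq1$ for all $p\in U_j$, and $G_b\geq e^{-\eta}g$.
\end{lemma}
\begin{proof}
If some $U_j$ is empty, take $b_j=g^k$ and let the other functions be $1$.

Otherwise let $B$ be the set of nonnegative families $b$ with $G_b\geq g$. It is convex, because the geometric mean is concave. For every family $p$ of distributions,
\[
\inf_{b\in B}\frac1k\sum_j p_j\cdot b_j=\sum_w g(w)G_p(w).
\]
The inequality $\geq$ follows from the inequality of arithmetic and geometric means. For $\leq$, take $b_j=g\,G_{p+\delta}/(p_j+\delta)$ and let $\delta\downarrow0$.

The expression under the infimum is bilinear, and the product of the closures of the $U_j$ is compact and convex. The minimax theorem \cite{Sion} gives
\[
\inf_{b\in B}\frac1k\sum_j\,\sup_{p\in U_j}p\cdot b_j=\rho(g)\leq1 .
\]
Choose $b\in B$ and numbers $c_j>\sup_{p\in U_j}p\cdot b_j$ whose arithmetic mean is at most $e^\eta$. Their geometric mean is also at most $e^\eta$, so the functions $b_j/c_j$ are as required.
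\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alarm}]
We run one test for each tuple $(v,a,K,S)$ such that $K$ and $S$ are nonempty and $S$ is not $K$-ambiguous at $(v,a)$. For this tuple, fix $u\in S$ and $\eps>0$ such that $g=\one_S+\eps\one_{\{u\}}$ has $\rho(g)\leq1$. Let $b^{(n)}$ be given by Lemma~\ref{lem:bet} with $\eta=2^{-n}$. All functions $b_j^{(n)}$ are positive on $S$.

For each $j\in K$ the test keeps a number $L_j$ and divides time into epochs, separately for each $j$. Every epoch starts with $L_j=1$. At the $n$th occurrence of $(v,a)$, with successor $w$, the test acts as follows.
\begin{itemize}
\item If $w\notin S$, the epoch ends without an alarm.
\item If $w\in S$, then $L_j$ is multiplied by $b^{(n)}_j(w)$. If now $L_j\geq2^c$, where $c$ is the number of the epoch, then $j$ is alarmed and the epoch ends.
\end{itemize}

(a) Follow $L_j$ through epoch $c$, but replace it by $0$ as soon as a step is made in a mode other than $j$, or a successor of $(v,a)$ falls outside $S$. This process is a nonnegative supermartingale. By Ville's inequality, the probability that epoch $c$ is spent entirely in mode $j$ and ends with an alarm is at most $2^{-c}$. Almost surely this happens for only finitely many $c$. If the mode is eventually always $j$, then all but finitely many epochs are spent entirely in mode $j$. There are finitely many tests, so (a) follows.

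(b) Suppose that $S=F(v,a)$ is nonempty and not $K$-ambiguous, and consider the test $(v,a,K,S)$. From some time on, all successors of $(v,a)$ lie in $S$ and no mode of $K$ is alarmed. Each $L_j$ then stays in one epoch, so it is positive and bounded. But at the $n$th occurrence of $(v,a)$ the geometric mean of the $L_j$ is multiplied by at least $e^{-2^{-n}}g(w)$. Here $g(w)\geq1$ always, and $g(w)=1+\eps$ infinitely often. Hence the geometric mean tends to infinity, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Fix $u\in S$ and $\eps>0$. Ambiguity gives $p_j\in U_j$ with $s+\eps G_p(u)>1$, where $s=\sum_{w\in S}G_p(w)$. The inequality of means gives $s\leq1$, so $G_p(u)>0$. Let $r=\one_SG_p/s$. Then
\[
\sum_{j\in K}\KL(r\|p_j)=k\ln\frac1s\leq k\,\frac{1-s}{s}<k\eps\,r(u).
\]
Form a block by repeating $(r,(p_j)_j)$ exactly $\lceil1/r(u)\rceil\leq2/r(u)$ times. The block contributes at least $1$ to $\sum_nr_n(u)$, and at most $2k\eps$ to the sum of relative entropies. Concatenate such blocks, letting $u$ cycle through $S$ and taking $\eps=\delta2^{-\ell}/(2k)$ in block $\ell=1,2,\ldots$.
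\end{proof}

\section{Lemmas on Strategies of Player 1}\label{app:ann}
An \emph{announcer} on a subgame $F$ is a deterministic finite automaton that reads transitions of $F$. For each of its states $\beta$ and each pair $(v,a)$ of $F$, it specifies an \emph{announcement} $(K,S)$ such that $S\subseteq F(v,a)$ is $K$-ambiguous at $(v,a)$.

A play \emph{conforms} to the announcer if every successor lies in the announced set $S$. A conforming play is \emph{fair} if, whenever a triple $(\beta,v,a)$ occurs infinitely often, every element of its set $S$ follows it infinitely often. It is \emph{spoiled} if some mode $j$ belongs to all but finitely many of the announced sets $K$, and the play violates $\psi_j$. The announcer is \emph{spoiling} if every fair conforming play is spoiled, from every initial $\beta$ and every state of $V(F)$.

Let $H(F,K)$ be the alarm game in which player $0$ may choose only pairs of $F$, and player $1$ may choose only transitions of $F$ and alarms outside $K$. Call $(F,K)$ \emph{lost} if player $1$ wins $H(F,K)$ from every state of $V(F)$.

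\begin{lemma}\label{lem:ann}
Let $F$ be a subgame and $K\subseteq\Theta$.
\begin{enumerate}
\item[(a)] Suppose that player $1$ wins $H(F,K)$ from some state. Then there are a subgame $F'\subseteq F$ and a set $K'\supseteq K$ such that $(F',K')$ is lost and bad, and every pair $(v,a)$ of $F$ with $v\in V(F')$ is a pair of $F'$.
\item[(b)] If $(F,K)$ is lost and consistent, then $F$ has a spoiling announcer all of whose announced sets of modes contain $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix a deterministic winning strategy of player $1$, and consider only plays that follow it. For a finite play $h$, let $F_h$ and $R_h$ be the sets of transitions and of alarmed modes that occur after $h$ in some continuation. Choose $h$ minimizing $|F_h|+|R_h|$. Then all extensions of $h$ have the same two sets. Put $F'=F_h$ and $K'=\Theta\setminus R_h$.

By extending $h$ repeatedly, we obtain a play in which every element of $F_h$ and of $R_h$ occurs infinitely often. Player $1$ wins this play, so $(F',K')$ is bad. Every state of $V(F')$ ends some extension of $h$. From there player $0$ may choose any pair of $F$, and the strategy wins $H(F',K')$. This proves (a).

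(b) We use induction on $|F|+|\Theta\setminus K|$. For a nonempty $Y\subseteq F$, define $F^Y$ as follows. Delete all bundles of $F$ that meet $Y$. Then repeatedly delete any bundle that has a successor at which no bundle remains. If $F^Y$ is nonempty, it is a subgame made of whole bundles of $F$. Thus $(F^Y,K)$ is lost and consistent, and the induction hypothesis applies to it. We use the following observation.
\begin{quote}
$(*)$ Suppose that the limit set of a play in $F$ avoids $Y$ and contains every deleted bundle that it meets. Then it is contained in $F^Y$.
\end{quote}
If not, consider the earliest deleted bundle that meets the limit set. It lies in the limit set, so it avoids $Y$. Hence it has a successor all of whose bundles were deleted earlier. That successor is visited infinitely often, so one of its bundles meets the limit set, a contradiction.

\emph{Case 1: $(F,K)$ is bad.} The announcer keeps a pointer $e\in F$, which advances cyclically through $F$ whenever the transition $e$ is taken. While the pointer is $e$, it uses the inductive announcer of $F^{\{e\}}$ at the pairs of $F^{\{e\}}$, and announces $(K,F(v,a))$ at the other pairs. The state of each inductive announcer is updated only when that announcer is used.

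Take a fair conforming play. If the pointer advances infinitely often, the limit set is $F$. The play is then spoiled by a mode $j\in K$ with $F\not\models\psi_j$. Otherwise the pointer stays at some $e$, which is never taken again. Fairness gives the hypothesis of $(*)$ for $Y=\{e\}$. So a suffix of the play is a fair conforming play for the announcer of $F^{\{e\}}$, and the play is spoiled.

\emph{Case 2: $(F,K)$ is not bad.} Take $(F',K')$ from (a). It is bad, so it differs from $(F,K)$, and the induction hypothesis applies to it. Let $Y$ consist of the transitions of $F$ that start in $V(F')$. Use the announcer of $F'$ at the states of $V(F')$, and the announcer of $F^Y$ at the pairs of $F^Y$. Announce $(K,F(v,a))$ at all other pairs.

A fair conforming play that enters $V(F')$ stays in $F'$, so it is spoiled. One that never enters $V(F')$ avoids $Y$. By fairness and $(*)$ it eventually stays in $F^Y$, so it is spoiled too.
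\end{proof}

The next two lemmas also hold for infinite $\Theta$, since an announcer mentions only finitely many modes.

\begin{lemma}\label{lem:mimic}
Let $F$ be a subgame with a spoiling announcer, let $v\in V(F)$, let $\sigma$ be a controller, and let $\eps>0$. In the hidden-mode game from $v$, player $1$ has a strategy under which, with probability at least $1-\eps$, one of the following happens:
\begin{enumerate}
\item[(i)] the play stays in $F$ until the controller chooses a pair that is not a pair of $F$;
\item[(ii)] the play stays in $F$ forever and violates $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be the number of triples $c=(\beta,u,a)$ of the announcer. Apply Lemma~\ref{lem:seq} with $\delta=\eps^2/(2N)$ to the announcement of each triple. This gives distributions $r_{c,n}$ and $p_{c,j,n}$. We cut a visible play off at the first pair that is not a pair of $F$, in which case we say that it \emph{exits}, or at the first successor outside the announced set.

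Define a reference law $\Prob$ on visible plays. Actions are drawn from $\sigma$, and at the $n$th occurrence of $c$ the successor is drawn from $r_{c,n}$. By L\'evy's lemma, $\Prob$-almost every play that does not exit is conforming and fair, and hence spoiled. Let $J$ be the first mode, in a fixed order, that witnesses this. Let $K_t$ be the set of modes announced at time $t$.

The random variable $J$ takes finitely many values, so it can be approximated in probability by functions of finitely many steps. Also $J\in K_t$ for all large $t$. Hence there are a time $T$ and a function $J_T$ of the first $T$ steps such that the following event $B$ has $\Prob(B)\geq1-\eps/2$:
\begin{quote}
the play exits; or it conforms forever, violates $\psi_{J_T}$, and has $J_T\in K_t$ for all $t\geq T$.
\end{quote}

Player $1$ now plays as follows. At time $t$ it chooses the mode $J_T$ if $t\geq T$ and $J_T\in K_t$, and the first mode of $K_t$ otherwise. Having chosen mode $j$ at the $n$th occurrence of $c$, it uses the distribution $p_{c,j,n}$. Let $\Prob'$ be the resulting law of the cut-off visible play.

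Each index $(c,n)$ is used at most once along a play. By the chain rule, the relative entropy of $\Prob$ with respect to $\Prob'$ is at most $N\delta$ on every finite horizon. By Pinsker's inequality, the two laws differ by at most $\sqrt{N\delta/2}=\eps/2$ on every finite-horizon event, and therefore on every event. Thus $\Prob'(B)\geq1-\eps$. On a play in $B$ that does not exit, the true mode is $J_T$ from time $T$ on, and $\psi_{J_T}$ fails.
\end{proof}

\begin{lemma}\label{lem:val}
Let $x=\val$. Every state has an $x$-safe action. Moreover, let $F$ be a subgame such that $x$ is a positive constant on $V(F)$, and such that $(v,a)$ is a pair of $F$ whenever $v\in V(F)$ and $a$ is $x$-safe at $v$. Then $F$ has no spoiling announcer.
\end{lemma}
\begin{proof}
Let $Q(v,a)$ be the infimum of $p\cdot x$ over all $j$ and $p\in U_j(v,a)$. The continuation of a controller after a visible history is again a controller, and $\varphi$ does not depend on finite prefixes. So once $a$ has been chosen at $v$, player $1$ can keep the conditional probability of $\varphi$ below $Q(v,a)+\eps$, for any $\eps>0$. It follows that $x(v)\leq\max_aQ(v,a)$, which is the first claim.

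Let $r>0$ be the constant value of $x$ on $V(F)$. Choose $\gamma\in(0,r]$ such that $Q(v,a)\leq x(v)-\gamma$ whenever $a$ is not $x$-safe at $v$. Suppose that $F$ has a spoiling announcer. Against any controller starting in $V(F)$, let player $1$ follow Lemma~\ref{lem:mimic}. In case (i) the last action is not $x$-safe, and player $1$ switches to the response just described. The probability of $\varphi$ is then at most $r-\gamma+2\eps$. For $\eps<\gamma/2$ this contradicts the fact that the value is $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first record a fact that is also used in the next two appendices. Suppose that all actions played are $x$-safe. Then $x(v_t)$ is a bounded submartingale with finitely many values, so it is almost surely eventually constant. Its limit $x_\infty\in[0,1]$ has expectation at least $x(v_0)$. Hence
\begin{equation}\label{eq:sub}
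\Prob(x_\infty>0)\geq x(v_0).
\end{equation}

\emph{Every sustainable $x$ can be guaranteed.} The controller runs the tests of Lemma~\ref{lem:alarm}. At states where $x>0$, it feeds the transitions and alarms to a finite-memory winning strategy for $H_x$, which it restarts whenever $x$ changes. At states where $x=0$ every action is $x$-safe, and it plays a fixed one. Thus \eqref{eq:sub} holds.

If $x_\infty>0$, the play after the last restart is an infinite play of $H_x$ won by player $0$. So its pair $(F,K)$ is not bad. If the mode is eventually always $j$, then almost surely $j\in K$, by Lemma~\ref{lem:alarm}(a). Then $(F,K)$ is consistent by Lemma~\ref{lem:alarm}(b), and therefore $F\models\psi_j$. Hence $\varphi$ holds almost surely on the event $x_\infty>0$. The controller guarantees $x$, and so $x\leq\val$.

\emph{The vector $x=\val$ is sustainable.} Safe actions exist by Lemma~\ref{lem:val}. Suppose that player $0$ does not win $H_x$ from some $v$ with $x(v)>0$. By (F1), player $1$ has a winning strategy from $v$. Let $F$ be the set of transitions that occur in plays from $v$ following this strategy. Then $F$ is a subgame on which $x$ is constant, its pairs are exactly the $x$-safe pairs at states of $V(F)$, and player $1$ wins $H(F,\varnothing)$ from $v$.

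Lemma~\ref{lem:ann}(a) gives a lost and bad $(F',K')$ such that $F'$ has all $x$-safe pairs at its states. Lemma~\ref{lem:ann}(b) gives a spoiling announcer on $F'$. This contradicts Lemma~\ref{lem:val}. Parts (a) and (b) of the theorem follow.

\emph{Part (c).} Let $Z$ be the winning set of player $0$ in $H$. A winning strategy uses only actions with $E(v,a)\subseteq Z$. Hence $\one_Z$ is sustainable, and $\val=1$ on $Z$. Conversely, a $\val$-safe action at a state of value $1$ leads only to states of value $1$. So from such a state a winning strategy for $H_{\val}$ also wins $H$.\qed

\section{Proof of Theorem~\ref{thm:param}}\label{app:param}
\emph{The vector $x=\val$ satisfies \textup{(C)}.} Safe actions exist by Lemma~\ref{lem:val}. Suppose that (C) fails for $\theta$ and $v$. Let $F$ consist of the $\theta$-transitions with $x$-safe actions that are reachable from $v$ along such transitions. Then $F$ satisfies the hypotheses of Lemma~\ref{lem:val}, and no $\theta$-component $C\subseteq F$ is self-confirming. For each such $C$, choose a mode $\theta_C$ that agrees with $\theta$ at the pairs of $C$ and has $C\not\models\psi_{\theta_C}$.

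At a pair $(u,a)$ of $F$, announce $S=F(u,a)$ together with those modes, among $\theta$ and the $\theta_C$, whose kernel at $(u,a)$ equals $P_\theta(u,a)$. The limit set of a fair conforming play is a $\theta$-component $C$, and the play is spoiled by $\theta_C$. This contradicts Lemma~\ref{lem:val}.

\emph{Every $x$ satisfying \textup{(C)} can be guaranteed.} As in \cite{DP}, we test a composite hypothesis by splitting it into countably many closed pieces. Let $C$ be a nonempty strongly connected set of transitions with $x$-safe actions. Let $D_C$ be the set of families $q=(q_{v,a})$ of distributions, indexed by the pairs of $C$, such that:
\begin{itemize}
\item $\supp q_{v,a}=C(v,a)$ at every pair of $C$;
\item $C\models\psi_\theta$ for every mode $\theta$ whose kernel restricts to $q$.
\end{itemize}
This set is semialgebraic, so it is a countable union of compact sets $D_{C,n}$. A $\theta$-component $C$ is self-confirming exactly when the restriction of $P_\theta$ lies in $D_C$.

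The controller runs a sequence of trials. A trial begins by drawing $(\ell,C,n)$, with $\ell\geq1$, from a fixed distribution of full support. It then plays $\ell$ uniformly random $x$-safe actions. If the state reached is not in $V(C)$, the trial ends. Otherwise the trial enters a testing phase, in which it cycles at each state through the actions that $C$ has there.

Let $N_{v,a}$ count the occurrences of $(v,a)$ in this phase, and let $\hat p_{v,a}$ be the empirical distribution of their successors. The trial continues as long as all transitions lie in $C$ and some $q\in D_{C,n}$ satisfies
\[
\|\hat p_{v,a}-q_{v,a}\|_\infty\leq\kappa N_{v,a}^{-1/3}\qquad\text{whenever }N_{v,a}\geq1 .
\]
We fix $\kappa$ so that $2|V|^2|A|\sum_{N\geq1}\exp(-2\kappa^2N^{1/3})\leq1/2$. Suppose that the mode stays at $\theta$ and that $P_\theta$ restricts to a point of $D_{C,n}$. By Hoeffding's inequality, the testing phase then lasts forever with probability at least $1/2$.

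All actions are $x$-safe. By \eqref{eq:sub}, it suffices to show that $\varphi$ holds almost surely on the event $x_\infty>0$. Against a fixed strategy of player $1$, only countably many histories $h$ (including modes and draws) and countably many modes $\theta$ occur. The measure of the plays that extend $h$ and then stay in mode $\theta$ is dominated by the law obtained by freezing the mode at $\theta$ after $h$. We may therefore assume that the mode is frozen at $\theta$.

By (C), a trial that starts at a state with $x>0$ changes $x$ or lasts forever, with probability bounded below by a positive constant. Hence, almost surely on the event $x_\infty>0$, some trial $(\ell,C,n)$ lasts forever.

In that trial $\hat p_{v,a}$ converges almost surely to $P_\theta(v,a)$ at every pair played infinitely often. By compactness, some $q\in D_{C,n}$ agrees with $P_\theta$ at all these pairs. Each of them is therefore followed infinitely often by every element of $C(v,a)$. The controller cycles through the actions of $C$, and $C$ is strongly connected, so the limit set is $C$. Thus $P_\theta$ restricts to $q\in D_C$, which gives $C\models\psi_\theta$.

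\emph{Complexity.} The existence of an $x$ satisfying (C) with $x(v)\geq\lambda$ is expressed by a sentence of polynomial size with a bounded number of quantifier blocks. It says that there are $x$ and a set of $x$-safe pairs such that for all $\theta$ there are paths and components such that for all $\theta'$ the stated conditions hold. Finite objects, including paths that witness strong connectivity, are encoded by variables in $\{0,1\}$. Now (F2) gives the bound on space. It also shows that the greatest $x$ satisfying (C) is algebraic and computable.\qed

\section{Proof of Theorem~\ref{thm:ssg}}\label{app:ssg}
\emph{Computing self-confirming components.} Fix a mode $j$. Let $N_i$ be the set of $j$-transitions at pairs where $P_i\neq P_j$. For every mode $i$ and every implication $\square\Diamond X\Rightarrow\square\Diamond Y$ of $\psi_i$, form the constraint $(X,Y\cup N_i)$. A $j$-component is self-confirming if and only if, for every constraint $(X,Y')$, it meets $Y'$ whenever it meets $X$.

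We use the usual pruning procedure for end components \cite{dA}. Given a set $B$ of pairs, consider the graph of $j$-transitions at pairs in $B$. Keep a pair $(u,b)\in B$ if both of the following hold:
\begin{itemize}
\item every successor of $(u,b)$ has a path back to $u$;
\item for every constraint $(X,Y')$ such that $X$ contains a $j$-transition at $(u,b)$, some closed walk through $u$ meets $Y'$.
\end{itemize}
Delete the other pairs, and repeat for $|V||A|$ rounds.

No pair of a self-confirming component with pairs in $B$ is ever deleted. At the end, the remaining transitions split into self-confirming components. So a state $v$ retains a pair exactly when it lies in a self-confirming $j$-component with pairs in $B$.

Reachability is computed by monotone circuits of polynomial size, and hence so is each round. We can therefore build in polynomial time a circuit $\mathcal{C}_{v,j}$ of AND and OR gates, with one input for each pair, that decides this property of $B$. We omit the circuit when it is identically false.

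\emph{Part (a).} The indicator $\one_Z$ satisfies (C) if and only if $Z\subseteq\bigcap_jR_j(Z)$. For $Z=\{v:\val(v)=1\}$, the $\val$-safe pairs at states of $Z$ are the internal pairs, so (C) for $\val$ gives the same inclusion. By Theorem~\ref{thm:param}, the states of value one form the set \eqref{eq:fix}, and the value is attained. Each $R_j(Z)$ is computed by pruning and graph search, and the iteration takes at most $|V|+1$ rounds.

\emph{Part (b).} We define a stochastic B\"uchi game of perfect information and polynomial size, with positions $(v,j)$. A round has two stages.
\begin{enumerate}
\item Player $0$ either selects a pair $(v,a)$ or makes a \emph{claim}. After a claim, the players descend from the output of $\mathcal{C}_{v,j}$ to an input. Player $0$ chooses at OR gates and player $1$ at AND gates. The input reached is the selected pair.
\item For the selected pair $(u,b)$, player $1$ chooses a mode $i$. The next position is $(w,i)$, with $w$ drawn from $P_i(u,b)$.
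\end{enumerate}
The round is \emph{marked} if it contains a claim or if $i\neq j$. Player $0$ wins if infinitely many rounds are marked.

Let $y(v,j)$ be the value of this game, and put $Q(u,b)=\min_i\sum_wP_i(u,b)(w)\,y(w,i)$. A claim at $(v,j)$ is worth the maximum, over the self-confirming $j$-components through $v$, of the minimum of $Q$ on their pairs. Each such component has a pair at $v$. Hence $y(v,j)=\max_aQ(v,a)$, which does not depend on $j$. We write it $y(v)$ and show that $y=\val$.

First, $y$ satisfies (C). The $y$-safe actions at $v$ are those maximizing $Q(v,\cdot)$, so they exist. Suppose that (C) fails for $j$ and $v$, and let $r=y(v)>0$. Let $W$ be the set of states reachable from $v$ by $j$-transitions with $y$-safe actions. Then $y=r$ on $W$.

Every self-confirming $j$-component that meets $W$ has an action that is not $y$-safe at some state of $W$. Otherwise, by strong connectivity, it would lie within $W$ and have only $y$-safe actions, and (C) would hold for $j$ and $v$. So at positions in $W\times\{j\}$, every claim and every action that is not $y$-safe is worth less than $r$.

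Let player $1$ keep mode $j$ until such a move is made, and play optimally afterwards. If no such move is made, no round is marked. There are finitely many such moves, so this strategy shows $y(v)<r$, a contradiction. Theorem~\ref{thm:param} now gives $y\leq\val$.

Conversely, let $x=\val$, which satisfies (C). Note that $x$ is constant on any $j$-component with $x$-safe actions: at a state of the component where $x$ is largest, all successors in the component have the same value. At a position $(v,j)$ with $x(v)>0$, player $0$ acts as follows.
\begin{itemize}
\item If $v$ lies in a self-confirming $j$-component with $x$-safe actions, it claims and forces a pair of that component. This is possible because $\mathcal{C}_{v,j}$ accepts the set of its pairs.
\item Otherwise it plays the first action of a shortest path given by (C).
\end{itemize}
Where $x=0$ it plays any action.

From round to round $x$ is a submartingale, so \eqref{eq:sub} holds. From any position with $x>0$, a mark or a change of $x$ occurs within $|V|+1$ rounds, with probability bounded below by a positive constant. So almost surely on the event $x_\infty>0$, infinitely many rounds are marked. This gives $y\geq\val$.

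Computing the values of stochastic parity games, and so of stochastic B\"uchi games, reduces in polynomial time to solving simple stochastic games \cite{AM,CF}. Their threshold problem is in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{CJH}.

For the reverse reduction, it suffices to treat simple stochastic games with binary choices in which a sink is reached almost surely under all strategies \cite{Con}. Use two modes, both with the winning sink as their only target. At a vertex of the minimizer, mode $j$ moves to the $j$th successor. At the other vertices both modes follow the given game, and the controller makes the choices of the maximizer. The controller guarantees the value of the given game by playing optimally in it. Player $1$ holds the controller to that value by playing optimally and freezing the mode once a sink is reached.\qed

\end{document}
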